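\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{indentfirst}
\usepackage{theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
{\theorembodyfont{\rmfamily}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{Assumption}{Assumption}}
\newenvironment{proof}[1][Proof]{\par\emph{\textbf{#1.}} }{\hfill$\blacksquare$\par\smallskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large Bottleneck Estimators of Integrated Variance:\\[2mm]
$k$ Recorded Prices Are Worth $k^2$ Sampled Prices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how accurately the integrated variance of an It\^o log-price can be estimated when only $k$ out of $n$ prices are kept, with their occurrence times, and the recording rule is optimized together with the estimator. The rule need only be stable, as is every rule that is unaffected by the deletion of unrecorded prices. The best record is worth $N=\min(k^2,n)$ equally spaced prices: the minimax error is of order $N^{-1/2}$ without microstructure noise, and $N^{-1/4}$ under noise with a log-Lipschitz density. Highs and lows, bridge extrema, barrier crossings and all other records that confine the path to a corridor are worth only of the order of $k$ equally spaced prices. The realized variance of all $n$ prices can be recovered with no asymptotic loss if and only if $k/\sqrt n\to\infty$. For the Wiener process with drift and $k\le\sqrt n$, the greatest possible comparative efficiency is of order $\sqrt k\,\log(e+n/k^2)$, against $1.975$ for the best time-bridge estimator.
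\end{abstract}

\section{Introduction}

The integrated variance of a log-price is often estimated from a small fraction of the prices that were observed. It has been known since Parkinson (1980) and Garman and Klass (1980) that the choice of these prices matters. Highs and lows are more informative than prices taken at fixed times, and their use has been developed by Christensen and Podolskij (2007), Li et al.\ (2024) and Bollerslev et al.\ (2024). Sampling at barrier hitting times also reduces the error (Fukasawa (2010)). Saichev and Sornette (2011) proposed to record the high and low of the bridge of the log-price, together with their occurrence times (see also Saichev et al.\ (2014)). At an equal number of prices, their best estimator is $1.975$ times as accurate as the realized variance.

Saichev and Sornette described their work as a step toward the fundamental limits of variance estimation from a pruned price series, and toward better ways of pruning it. Each of the methods above fixes a type of record and improves the constant in an error of order $k^{-1/2}$, where $k$ is the number of recorded prices. The goal of this paper is to find the limits themselves, by optimizing over the record.

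Some restriction on the rule is unavoidable, since a single time stamp could otherwise spell out an estimate computed from all the data. We require only that two price series which pass through each other's records have the same record. This is the non-clashing condition of Kuzmin and Warmuth (2007). In machine teaching, Kirkpatrick et al.\ (2019) proved it equivalent to the standard criterion for excluding such coding tricks. We call these rules \emph{stable}. The records mentioned above have a further property: they say about each unrecorded price only that it lies in a certain set. We call such rules \emph{corridor rules}. For $k$ prices kept out of $n$, we prove that the minimax errors have the following orders.
\begin{center}
\begin{tabular}{lcc}
\hline
 & without noise & with noise\\
\hline
corridor rules & $k^{-1/2}$ & $k^{-1/4}$\\
stable rules & $k^{-1}+n^{-1/2}$ & $k^{-1/2}+n^{-1/4}$\\
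\hline
\end{tabular}
\end{center}
The first row is already attained by equally spaced sampling (for the optimality of the exponent $1/4$ under that scheme, see Gloter and Jacod (2001)). Thus no corridor rule can gain more than a constant factor in the worst case. The second row shows that other records double both exponents, until the accuracy of the full data set is reached at $k\approx\sqrt n$, and that no stable record does better. Like that of Saichev and Sornette, our question concerns the information carried by actual prices; a vendor free to store arbitrary numbers could store an estimate instead.

The optimal records are obtained from a bottleneck path in a random forest. The underlying idea, that a short hash chain can certify the size of a set to high relative accuracy, comes from the set lower bound protocol of Goldwasser and Sipser (1986) and especially from the Telescope construction of Chaidos et al.\ (2024), who also prove near-optimal bounds on the length of such certificates. We use a scale-free version of it, built on the Poisson weighted infinite tree (Aldous and Steele (2004)). Under noise we nest two such constructions around the pre-averaging method of Jacod et al.\ (2009). The lower bounds must deal with the dependence between prices, since changing one return moves all later prices.

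The paper is organized as follows. Section~2 gives the definitions and the three main theorems. Section~3 introduces the bottleneck estimator, and Section~4 extends it to noisy prices. Section~5 proves the matching lower bounds. Section~6 treats the Wiener process with drift, and Section~7 concludes. Appendix~A derives the law of the bottleneck. Appendix~B bounds the sensitivity of a stable record to a constant variance.

\section{Price records and their efficiency}

We assume that the log-price follows an It\^o process
\begin{equation}\label{ito}
dX(t)=\mu(t)\,dt+\sigma(t)\,dW(t),\qquad X(0)=0,\qquad t\in[0,1],
\end{equation}
where $W$ is a standard Wiener process for a filtration $(\mathcal F_t)$, and $\mu,\sigma$ are progressively measurable. The integrated variance is $D=\int_0^1\sigma^2(t)\,dt$. Let $\mathcal P$ be the class of all such models with $|\mu|\le1$ and $1\le\sigma^2\le2$. The observed log-prices and their realized variance are
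\[
Y_i=X(i/n)+\varepsilon_i,\quad i=0,\dots,n,\qquad [Y,Y]=\sum_{i=1}^n(Y_i-Y_{i-1})^2 .
\]
The indices $i$ are called ticks.

\begin{Assumption}
One of the following two cases holds.

(A) There is no noise: $\varepsilon_i=0$.

(B) The $\varepsilon_i$ are iid and independent of $\mathcal F_1$, with a known positive density $f$ such that $|\log f(x)-\log f(x')|\le L|x-x'|$ for some $L\ge1$.
\end{Assumption}

Case (B) includes Laplace, logistic and Student noise; for Gaussian noise see Remark~\ref{gauss}. The positive constants $c,C$ may change from line to line. They are absolute, except that in case (B) they may depend on $f$. We write $a\asymp b$ for $cb\le a\le Cb$, and $\|\cdot\|_r$ for the $L^r$ norm.

\subsection{Basic definitions}

\begin{definition}
A \emph{recording rule of size $k$} assigns to each $y\in\mathbb R^{n+1}$ a set $S(y)$ of at most $k$ ticks. The \emph{record} is $\Rec(y)=\{(i,y_i):i\in S(y)\}$. The rule may depend on a \emph{seed}, which is a public table of random numbers independent of the model. An \emph{estimator} is a function of the record and the seed. All maps are assumed measurable.
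\end{definition}

\begin{definition}
A rule is \emph{stable} if, for each seed,
\begin{equation}\label{stable}
y_i=y_i'\ \text{ for all } i\in S(y)\cup S(y')\qquad\Rightarrow\qquad S(y)=S(y').
\end{equation}
A stable rule is a \emph{corridor rule} if, whenever $\Rec(y)=\Rec(y')$, every $y''$ with $y''_i\in\{y_i,y'_i\}$ for all $i$ has this same record.
\end{definition}

\begin{remark}
Suppose that a rule also applies to series with missing ticks, and that deleting unrecorded ticks does not change the record. This is the notion of stability used in sample compression (see Zhivotovskiy (2017)). It implies \eqref{stable}, as one sees by deleting from $y$ and $y'$ all ticks outside $S(y)\cup S(y')$.
\end{remark}

\begin{example}
Divide the ticks into fixed intervals. In each of them, record the open, the close, and the first ticks at which the bridge attains its high and its low. This record contains everything used by the estimators of Saichev and Sornette (2011). Two series that agree on both records have the same chords, and each bridge attains the extreme values of the other. The extrema and their first occurrence times therefore coincide, which is \eqref{stable}. Given these, the remaining prices are constrained only by one pair of inequalities per tick. Hence this is a corridor rule. The same reasoning applies to ordinary highs and lows.
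\end{example}

\begin{example}
Sampling at fixed times is a corridor rule. So is the rule that starts at tick $0$ and records each first exit from a given band around the last recorded price, until at most $k$ prices are kept. This follows by induction on the successive exits.
\end{example}

\subsection{Main results}

\begin{definition}
The minimax error of stable records is
\[
e_{\rm stab}(n,k)=\inf\ \sup_{\mathcal P}\ \|\hat D-D\|_2 ,
\]
where the infimum is over stable rules of size $k$ and estimators $\hat D$. Restricting it to corridor rules defines $e_{\rm corr}(n,k)$.
\end{definition}

\begin{theorem}\label{main}
Let $2\le k\le n+1$ and $N=\min(k^2,n)$. Then
\begin{align*}
e_{\rm corr}(n,k)&\asymp k^{-1/2}, & e_{\rm stab}(n,k)&\asymp N^{-1/2} &&\text{in case \textnormal{(A)}},\\
e_{\rm corr}(n,k)&\asymp k^{-1/4}, & e_{\rm stab}(n,k)&\asymp N^{-1/4} &&\text{in case \textnormal{(B)}}.
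\end{align*}
\end{theorem}

The next theorem says when even the constant factor is preserved. Its first part needs no model for the prices.

\begin{theorem}\label{threshold}
\textnormal{(i)} For $k\ge16$ there are a stable rule of size $k$ and an estimator such that, for every price series,
\[
\hat D=\xi\cdot[Y,Y],\qquad \E[\xi]=1,\qquad \Var[\xi]\le C/k^2 ,
\]
where $\xi$ is independent of the series and has an explicit law. In particular, if $[Y,Y]$ is bounded in probability and $k/\sqrt n\to\infty$, then
\begin{equation}\label{noloss}
\sqrt n\,\big(\hat D-[Y,Y]\big)\to0\quad\text{in probability}.
\end{equation}
\textnormal{(ii)} Conversely, let $X=W$ in case \textnormal{(A)}. If \eqref{noloss} holds for some estimators based on stable rules of sizes $k=k(n)$, then $k/\sqrt n\to\infty$.
\end{theorem}

Under \eqref{noloss}, $\hat D$ obeys the same central limit theorem as the realized variance of all the prices.

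Finally, let $X(t)=\mu t+\sigma W(t)$ in case (A), with unknown constants $\mu\in\mathbb R$ and $\sigma>0$. The \emph{comparative efficiency} of an estimator that uses $k$ prices is
\[
\mathcal R=\sqrt{2/k}\,\Big/\sup_{\mu,\sigma}\big\|\hat D/\sigma^2-1\big\|_2 .
\]
For unbiased estimators whose relative error has a law free of $\mu$ and $\sigma$, this is the measure of Saichev and Sornette (2011), except that they do not count the initial price.

\begin{theorem}\label{wiener}
For $24\le k\le\sqrt n$, the supremum of $\mathcal R$ over all stable rules of size $k$ and all estimators satisfies
\[
\sup\mathcal R\asymp\sqrt k\,\log\big(e+n/k^2\big).
\]
\end{theorem}

\section{Bottleneck variance estimators}

\subsection{Generalized ranges}

The range $\max_{i,j}(y_i-y_j)$ depends on all the prices, but two of them suffice to exhibit its value. All our estimators are built on this property.

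\begin{definition}
A function $F:\mathbb R^{n+1}\to[0,\infty]$ is a \emph{$k$-point maximum} if $F(y)=\max_{|S|\le k}F_S(y)$, where each $F_S\ge0$ depends only on $(y_i)_{i\in S}$ and on the seed.
\end{definition}

\begin{lemma}\label{kmax}
\textnormal{(i)} Every $k$-point maximum can be computed from the seed and the record of a stable rule of size $k$.

\textnormal{(ii)} A nonnegative nondecreasing function of a $k$-point maximum is a $k$-point maximum, and so is a countable supremum of $k$-point maxima. The minimum of $m$ $k$-point maxima is an $mk$-point maximum.
\end{lemma}

\begin{proof}
(i) Fix an order on the sets of ticks and let $S(y)$ be the first maximizer. Then $F(y)=F_{S(y)}(y)$ is a function of the record and the seed. If $y$ and $y'$ agree on $S(y)\cup S(y')$, then $F(y)=F_{S(y)}(y')\le F(y')$, and symmetrically. Both sets are thus maximizers for both series, so they are equal.

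(ii) A nondecreasing function commutes with a finite maximum, and two suprema commute. Finally,
\[
\min_{j\le m}\ \max_{S}F^j_{S}=\max_{S_1,\dots,S_m}\ \min_{j\le m}F^j_{S_j},
\]
and the inner minimum depends only on the prices in $S_1\cup\dots\cup S_m$.
\end{proof}

\subsection{Bottleneck estimator of a sum}

We now turn a sum of many nonnegative terms $w_1,\dots,w_J$ into a maximum that is exhibited by $m$ of them.

\begin{definition}
Take a forest with $m$ roots and depth $m$. Each vertex $v$ of depth less than $m$ has children $(v,j,r)$, where $1\le j\le J$ and $r\ge1$. For each pair $(v,j)$, the seed contains the points $\Gamma_{v,j,1}<\Gamma_{v,j,2}<\cdots$ of an independent Poisson process of unit rate. The edge from $v$ to $(v,j,r)$ has \emph{label} $j$ and \emph{capacity} $w_j/\Gamma_{v,j,r}$; its \emph{cost} is the inverse of its capacity. The \emph{bottleneck} is
\[
F_m(w)=\sup_{\text{paths}}\ \min_{\text{edges of the path}}\ \text{capacity},
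\]
where the supremum is over all paths from a root to depth $m$.
\end{definition}

\begin{theorem}\label{sum}
For $m\ge8$ there is a constant $A_m$ such that the \emph{bottleneck estimator} $\mathsf B_m(w)=A_mF_m(w)$ satisfies
\begin{equation}\label{pivot}
\mathsf B_m(w)=\xi\sum_{j=1}^Jw_j ,
\end{equation}
where $\xi>0$ has a law that depends only on $m$, and
\begin{equation}\label{ximom}
\E[\xi]=1,\qquad\|\log\xi\|_r\le \frac{C_r}{m}\quad(r\ge1),\qquad
\|\xi^a-1\|_2\le \frac{Ca}{m}\quad(0<a\le1).
\end{equation}
If the $w_j$ are $s$-point maxima of the prices, then $\mathsf B_m(w)$ is an $sm$-point maximum.
\end{theorem}

\begin{proof}
The last assertion follows from Lemma~\ref{kmax}(ii). Let $\bar w=\sum_jw_j$. If $\bar w=0$, then \eqref{pivot} holds with any $\xi$ of the required law. Let $\bar w>0$. The costs of the edges with label $j$ leaving a vertex form a Poisson process of rate $w_j$. Hence all the finite costs leaving that vertex, multiplied by $\bar w$, form a Poisson process of unit rate. These processes are independent for different vertices.

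Put $\Lambda=\bar w/F_m(w)$. The edges of cost at most $\lambda/\bar w$ generate $m$ independent Galton--Watson trees with Poisson offspring of mean $\lambda$. For every $\lambda$ these trees have finitely many vertices up to depth $m$, so the supremum defining $F_m$ is attained. Thus $\Lambda\le\lambda$ if and only if one of the trees reaches depth $m$, and
\begin{equation}\label{law}
\Pr\{\Lambda>\lambda\}=(1-q_m)^m,\qquad q_0=1,\qquad q_{l+1}=1-e^{-\lambda q_l}.
\end{equation}
This law does not involve $w$. Set $A_m=1/\E[\Lambda^{-1}]$ and $\xi=A_m/\Lambda$. The bounds \eqref{ximom} are deduced from \eqref{law} in Appendix~A.
\end{proof}

If the weights are random and independent of the forest, the theorem applies conditionally. Then $\xi$ is independent of the weights and of the model that generated them.

\subsection{Bottleneck realized variance}

\begin{proof}[Proof of Theorem \ref{threshold}(i)]
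Take $m=\lfloor k/2\rfloor$, $w_j=(Y_j-Y_{j-1})^2$ and $\hat D=\mathsf B_m(w)$. Each weight depends on two prices, so Theorem~\ref{sum} and Lemma~\ref{kmax}(i) apply.
\end{proof}

In case (A), the standard bound $\|[Y,Y]-D\|_2\le Cn^{-1/2}$ holds whenever $|\mu|\le1$ and $\sigma^2\le2$. Consequently
\begin{equation}\label{upA}
e_{\rm stab}(n,k)\le C\big(k^{-1}+n^{-1/2}\big).
\end{equation}
For $k<16$, a constant estimator gives this bound.

\begin{remark}
Theorem~\ref{sum} applies equally to bipower variation, truncated realized variance and realized quarticity, and to sums of squared bridge returns. Each is recovered with relative error $O(1/k)$, whatever the jumps or the tails of the returns.
\end{remark}

\begin{remark}
The forest need not be stored. Starting from the roots, repeatedly add the cheapest edge leaving the explored set, until depth $m$ is reached. Only edges of cost at most $\Lambda/\bar w$ are added. By Appendix~A, $\Lambda\le e^{t/m}$ with probability at least $1-e^{-2t}$, and the trees at level $\lambda=e^{t/m}$ have at most $m(m+1)e^t$ vertices on average. The search therefore reads $O(Jm^2)$ entries of the seed, in probability.
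\end{remark}

\begin{remark}
The record can also serve as a sample of the returns. Order the paths by largest cost, then by total cost, then by a fixed enumeration, and record the returns that label the first path. The argument of Lemma~\ref{kmax}(i) shows that this rule is stable, and the path is recovered as the first one whose returns are all in the record. By the marking theorem for Poisson processes, its labels are iid with probabilities $w_j/\bar w$, independently of $\xi$. Hence $\hat D$ times the fraction of labels in any subperiod, chosen later, is unbiased for the realized variance of that subperiod. Unbiased subset sums are also the purpose of priority sampling (Duffield et al.\ (2007)), whose relative error for the total is of order $k^{-1/2}$.
\end{remark}

\section{Bottleneck estimators for noisy prices}

Under noise, the variance is carried by local averages of many prices. We use one bottleneck to exhibit each local average, and a second one to exhibit the sum of their squares.

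\subsection{Construction of the two-level estimator}

Put $m=\lfloor(\min(k,\sqrt n)/2)^{1/2}\rfloor$. We may assume $m\ge8$, since otherwise $N$ is bounded and a constant estimator suffices. Let $h=\lceil n/m^2\rceil$, so that
\begin{equation}\label{orders}
2m^2\le k,\qquad m\asymp N^{1/4},\qquad h\ge m^2,\qquad m^{-2}\le h/n\le2m^{-2}.
\end{equation}
Fix $\omega>0$ with $\kappa:=\E[\cos\omega(\varepsilon_1-\varepsilon_0)]>0$, and put $\chi=\omega\kappa/2$. For the $J=n-2h+2$ indices $j=0,\dots,n-2h+1$, define
\[
a_j=\frac1{2h}\sum_{i=j}^{j+h-1}\sin\omega(Y_{i+h}-Y_i),\qquad
\nu_j=\frac1{2h}\sum_{i=j}^{j+h-1}\sin\omega(\varepsilon_{i+h}-\varepsilon_i).
\]

Each of the numbers $1\pm a_j$ is the sum of the $h$ positive weights $h^{-1}\big(1\pm\frac12\sin\omega(Y_{i+h}-Y_i)\big)$. Apply Theorem~\ref{sum} to each of these $2J$ sums, with independent forests. This gives $2m$-point maxima $(1\pm a_j)\xi_j^\pm$. Let the seed also contain independent copies $\tilde\xi_j^\pm$ of $\xi$, and set
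\[
\zeta_j^\pm=\log\big(\xi_j^\pm/\tilde\xi_j^\pm\big),\qquad
w_j^\pm=\big(\log(1\pm a_j)+\zeta_j^\pm\big)_+^2 .
\]
The $\zeta_j^\pm$ are iid, symmetric, and independent of $\mathcal F_1$ and the noise. Because of the positive part, $w_j^\pm$ is a nondecreasing function of $(1\pm a_j)\xi_j^\pm$, and hence a $2m$-point maximum.

Apply Theorem~\ref{sum} once more, with a new forest, to the $2J$ weights $w=(w_j^\pm)$. The result $\mathsf B_m(w)$ is a $2m^2$-point maximum, so it is obtained from a stable record of size $k$. Our estimator is
\begin{equation}\label{twolevel}
\hat D=\frac{\mathsf B_m(w)-Jb}{\chi^2\Psi},\qquad
b=\E[\nu_0^2]+\E[(\zeta_0^+)^2],\qquad \Psi=\sum_{l}g(l)^2 ,
\end{equation}
where $g(l)=\min(l,2h-l)_+/h$ for integer $l$. Note that $h/3\le\Psi\le2h$.

\subsection{Error of the estimator}

\begin{theorem}\label{noisy}
In case \textnormal{(B)}, if $|\mu|\le1$ and $\sigma^2\le2$, the estimator \eqref{twolevel} satisfies $\|\hat D-D\|_2\le C/m\le CN^{-1/4}$.
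\end{theorem}

\begin{proof}
Here $O(\delta)$ denotes a random variable whose $L^r$ norm is at most $C_r\delta$ for each $r<\infty$. By \eqref{orders} and the Burkholder--Davis--Gundy inequality, $x_i:=X((i+h)/n)-X(i/n)=O(1/m)$. For $j\le i<j+h$, the variables $e_i=\varepsilon_{i+h}-\varepsilon_i$ are iid and symmetric. Hence $\nu_j$ is centered and $\nu_j=O(h^{-1/2})=O(1/m)$. Taylor's formula gives
\[
a_j=\nu_j+\frac{\chi}{h}\sum_i x_i+\frac{\omega}{2h}\sum_i x_i(\cos\omega e_i-\kappa)+O(m^{-2}).
\]
Given $\mathcal F_1$, the last sum has independent centered terms, so its contribution is $O(h^{-1/2}m^{-1})=O(m^{-2})$. Let $g_j(t)=g(\lceil nt\rceil-j)$. Then $h^{-1}\sum_ix_i=\int g_j\,dX$, and the drift contributes $O(m^{-2})$ to this integral. Since $|a_j|\le1/2$, we obtain
\[
\log(1\pm a_j)=\pm U_j+O(m^{-2}),\qquad U_j:=\nu_j+\chi\int g_j\sigma\,dW=O(1/m).
\]
By \eqref{ximom}, $\zeta_j^\pm=O(1/m)$. Therefore
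\begin{equation}\label{wexp}
w_j^++w_j^-=\chi^2\int g_j^2\sigma^2dt+b+V_j+O(m^{-3}),
\end{equation}
where
\[
V_j=(U_j+\zeta_j^+)_+^2+(-U_j+\zeta_j^-)_+^2-\chi^2\int g_j^2\sigma^2dt-b=O(m^{-2}).
\]

For a symmetric $\zeta$ and real $x$, we have $\E[(x+\zeta)_+^2+(-x+\zeta)_+^2]=x^2+\E[\zeta^2]$. Let $\mathcal H_j$ be generated by $\mathcal F_{j/n}$ and the variables $\varepsilon_i,\zeta_i^\pm$ with $i<j$. The last identity, the independence of $\nu_j$ from $\mathcal F_1\vee\mathcal H_j$ and the It\^o isometry give $\E[V_j|\mathcal H_j]=0$. Moreover, $V_j$ is $\mathcal H_{j'}$-measurable for $j'\ge j+2h$, so $V_j$ and $V_{j'}$ are then orthogonal. As $n\le m^2h$,
\[
\Big\|\sum_jV_j\Big\|_2\le C\sqrt{nh}\,m^{-2}\le Ch/m .
\]
The remainders in \eqref{wexp} add up to $O(nm^{-3})=O(h/m)$. The function $\sum_jg_j^2$ is at most $\Psi$, and equals $\Psi$ outside a set of times of length at most $4h/n\le8m^{-2}$. Thus $\bar w=\sum_j(w_j^++w_j^-)$ satisfies
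\[
\|\bar w-Jb-\chi^2\Psi D\|_2\le Ch/m .
\]
Finally, $\|\bar w\|_2\le Cnm^{-2}\le Ch$, so Theorem~\ref{sum} gives $\|\mathsf B_m(w)-\bar w\|_2\le Ch/m$. Dividing by $\chi^2\Psi$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
For stable rules, these are \eqref{upA} and Theorem~\ref{noisy}. For corridor rules, record the ticks that are multiples of $\lceil n/(k-1)\rceil$. They give $n'\asymp k$ equally spaced returns, with $n'+1\le k$, and cover $[0,1]$ except for a time of length at most $C/k$. Rescaling the covered interval to $[0,1]$ preserves $|\mu|\le1$ and $\sigma^2\le2$. Apply to these prices the realized variance in case (A), and the estimator of this section with $(n,k)$ replaced by $(n',n'+1)$ in case (B). The errors are at most $Ck^{-1/2}$ and $Ck^{-1/4}$.
\end{proof}

\section{Lower bounds for all records}

We construct a random model in which $D$ is a sum of coin tosses, and in which reversing one coin changes few prices. All constants in this section are absolute.

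\subsection{A log-price driven by coins}

Let $P_v$, $v=1,2$, be the law of $\sqrt v\,W$ on $C[0,1]$, and let $\mathcal U=\{x:\sup|x|<1\}$. Let $\pi_v$ be the density of the endpoint $x(1)$ under the restriction of $P_v$ to $\mathcal U$. It is positive on $(-1,1)$. The measures
\[
Q_v(dx)=\one_{\mathcal U}(x)\,\frac{\min(\pi_1,\pi_2)}{\pi_v}\big(x(1)\big)\,P_v(dx)\le P_v(dx)
\]
have the same endpoint marginal, and hence the same mass $p\in(0,1)$.

Fix an integer $1\le\ell\le n$ and put $\Delta=\ell/n$ and $M=\lfloor n/\ell\rfloor$, so that $1/2\le M\Delta\le1$. Independently for each block $[(b-1)\Delta,b\Delta]$, $b=1,\dots,M$, draw a Bernoulli$(p)$ variable $\alpha_b$ and two versions $(v_b^\pm,x_b^\pm)$ of a variance and a path, as follows.
\begin{itemize}
\item If $\alpha_b=1$, put $v_b^-=1$ and $v_b^+=2$. Draw $x_b^-$ from $Q_1/p$ and $x_b^+$ from $Q_2/p$, coupled so that their endpoints are equal.
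\item If $\alpha_b=0$, draw $v$ uniformly from $\{1,2\}$ and $x$ from $(P_v-Q_v)/(1-p)$, and let both versions equal $(v,x)$.
\end{itemize}
Independent fair coins $\beta_b=\pm1$ select the version in force. On block $b$, we set $\sigma^2=v_b^{\beta_b}$ and
\[
X\big((b-1+t)\Delta\big)-X\big((b-1)\Delta\big)=\sqrt\Delta\,x_b^{\beta_b}(t),\qquad t\in[0,1].
\]
After time $M\Delta$, $X$ continues as a standard Wiener process. The selected variances are iid, and given their values $v$ the selected paths are independent with laws $P_v$. This is therefore a mixture of models in $\mathcal P$, and it suffices to bound the error under the mixture. We have
\begin{equation}\label{Ds}
D=D_0+\frac\Delta2\,s,\qquad s=\sum_{b=1}^M\alpha_b\beta_b ,
\end{equation}
where $D_0$ does not depend on the coins.

Call a tick \emph{inner} if it lies strictly inside a block. At the other ticks, $X$ does not depend on the coins, and in case (B) we simply add noise. At an inner tick $i$ of block $b$, $X$ takes one of two values $X_i^\pm$ according to $\beta_b$, and $|X_i^+-X_i^-|\le2\sqrt\Delta$. We generate the observation there as
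\begin{equation}\label{YZ}
Y_i=Z_i^{\gamma_i},\qquad
\gamma_i=\begin{cases}\beta_b&\text{if }\theta_i=1,\\ \text{an independent fair sign}&\text{if }\theta_i=0,\end{cases}
\end{equation}
where the $\theta_i$ are independent Bernoulli$(u)$ variables.

In case (A), take $u=1$ and $Z_i^\pm=X_i^\pm$. In case (B), take $u=L\sqrt\Delta$ and suppose that $u\le1/2$. The densities $f_\pm=f(\cdot-X_i^\pm)$ satisfy $|f_+-f_-|/(f_++f_-)\le\tanh u\le u$. We can thus draw the $Z_i^\pm$, independently given the versions, from the probability densities
\[
\frac{f_++f_-}2\pm\frac{f_+-f_-}{2u}.
\]
Since $\E[\gamma_i|\beta]=u\beta_b$, the variable $Y_i$ has density $f_{\beta_b}$ given the versions and the coins, independently over $i$, as required.

Let $\mathcal G$ be generated by the seed, the $\alpha_b$, the versions, the $Z_i^\pm$, and the observations at ticks that are not inner. It is independent of $(\beta,\theta,\gamma)$, and $Y$ is a function of $\mathcal G$ and $\gamma$.

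When $\ell=1$ there are no inner ticks, and no condition on $u$ is needed. The data are then independent of the coins. By \eqref{Ds}, in both cases every estimator satisfies
\begin{equation}\label{trivial}
\sup_{\mathcal P}\|\hat D-D\|_2\ge cn^{-1/2}.
\end{equation}

\subsection{Stable rules}

Let $Y^b$ be the data obtained by reversing $\beta_b$ and keeping all other independent draws. Define
\[
I=\sum_{b=1}^M\Pr\{\Rec(Y^b)\ne\Rec(Y)\}.
\]
The next lemma extends the average degree bound of Kirkpatrick et al.\ (2019) to noisy observations.

\begin{lemma}\label{infl}
For a stable rule of size $k$, $I\le4uk$.
\end{lemma}

\begin{proof}
The series $Y$ and $Y^b$ differ only at inner ticks of block $b$ with $\theta_i=1$. By \eqref{stable}, if the records differ, such a tick belongs to $S(Y)$ or to $S(Y^b)$. These two events have equal probability, because $\beta_b$ is fair. Hence $I$ is at most twice the expected number of inner ticks $i\in S(Y)$ with $\theta_i=1$. The set $S(Y)$ is determined by $(\mathcal G,\gamma)$, and $\Pr\{\theta_i=1|\mathcal G,\beta,\gamma\}\le2u/(1+u)\le2u$.
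\end{proof}

\begin{lemma}\label{count}
Let $s=\sum_{b\le M}\alpha_b\beta_b$, with iid Bernoulli$(p)$ variables $\alpha_b$ and iid fair signs $\beta_b$. Let $\hat s$ be a function of $\beta$ and of a collection of variables that includes $\alpha$ and is independent of $\beta$. Suppose that the expected number of coins whose reversal changes $\hat s$ is at most $I$. Then, for $t\ge0$,
\begin{equation}\label{anti}
\Pr\{|s-\hat s|\le t\}\le\frac{(t+3)(\sqrt M+I)}{pM}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(x)$ be $x$ clipped to $[-t-2,t+2]$, and let $A=\{|s-\hat s|\le t\}$. A superscript $b$ denotes reversal of $\beta_b$. Since this reversal preserves the joint law,
\[
\E[\alpha_b\beta_b\psi(s-\hat s)]=\E[\alpha_b\delta_b],\qquad
\delta_b=\frac{\beta_b}2\big(\psi(s-\hat s)-\psi(s^b-\hat s^b)\big).
\]
If $\alpha_b=1$ and $\hat s^b=\hat s$, then $s^b-\hat s^b=s-\hat s-2\beta_b$, and so $\delta_b\ge\one_A$. In every case $\delta_b\ge-(t+2)\ge\one_A-(t+3)$. Summing over $b$ gives
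\[
\E[s\,\psi(s-\hat s)]\ge\E\Big[\one_A\sum_b\alpha_b\Big]-(t+3)I\ge pM\Pr\{A\}-\sqrt M-(t+3)I .
\]
The left side is at most $(t+2)\E|s|\le(t+2)\sqrt M$.
\end{proof}

Apply Lemma~\ref{count} with $\hat s=2(\hat D-D_0)/\Delta$ and $t=p\sqrt M/8$. If
\begin{equation}\label{condstab}
4uk\le\sqrt M\qquad\text{and}\qquad M\ge(24/p)^2 ,
\end{equation}
the probability in \eqref{anti} is at most $1/2$. By \eqref{Ds} and $M\Delta\ge1/2$, it follows that
\begin{equation}\label{goal}
\|\hat D-D\|_2\ge cM^{-1/2}.
\end{equation}

\subsection{Corridor rules}

For a corridor rule, the coins remain independent once the record is known. This is the rectangle property familiar from communication complexity, and it allows a much smaller number of blocks.

\begin{lemma}\label{corr}
For a corridor rule of size $k$, inequality \eqref{goal} holds whenever $M\ge8u^2k/p$.
\end{lemma}

\begin{proof}
By \eqref{Ds}, it suffices to show that $\E\,\Var[s|\mathcal G,\Rec(Y)]\ge cM$.

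\emph{Case} (A). Given $\mathcal G$, the set of vectors $\beta$ with a given record is closed under mixing of coordinates. It is therefore a subcube of $\{\pm1\}^M$, and $\beta$ is conditionally uniform on it. Its fixed coordinates are the coins whose reversal changes the record. By Lemma~\ref{infl}, the expected conditional variance is at least $pM-I\ge pM-4k\ge pM/2$.

\emph{Case} (B). Given $\mathcal G$, the record likewise partitions the cube of sign vectors $\gamma$ into subcubes. Let $\Pi$ be the set of fixed coordinates of the subcube that contains $\gamma$, and let $\Pi_b$ be its part in block $b$. If $i\in\Pi$, reversing $\gamma_i$ changes the record, so by \eqref{stable} the tick $i$ is recorded before or after the reversal. Given $\beta$, the reversal changes the probability of $\gamma$ by a factor of at most $(1+u)/(1-u)\le3$. Hence $\Pr\{i\in\Pi\}\le4\Pr\{i\in S(Y)\}$, and $\E|\Pi|\le4k$. By Markov's inequality, the events $A_b=\{\alpha_b=1,\ |\Pi_b|\le u^{-2}\}$ satisfy
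\begin{equation}\label{Ab}
\sum_b\Pr\{A_b\}\ge pM-4u^2k\ge pM/2 .
\end{equation}

Given $(\mathcal G,\beta)$, a subcube has probability
\begin{equation}\label{cell}
\prod_b\prod_{i\in\Pi_b}\frac{1+u\beta_b\gamma_i}2 .
\end{equation}
So the coins are independent given $(\mathcal G,\Rec(Y))$, and the posterior odds in favor of the true value of $\beta_b$ are
\[
O_b=\prod_{i\in\Pi_b}\frac{1+u\beta_b\gamma_i}{1-u\beta_b\gamma_i}.
\]
If a sign has posterior probabilities $\pi$ and $1-\pi$, its variance is $4\pi(1-\pi)$, and the posterior probability of its false value has conditional mean $2\pi(1-\pi)$. Thus
\begin{equation}\label{postvar}
\E\,\Var[s|\mathcal G,\Rec(Y)]=2\sum_b\E\Big[\frac{\alpha_b}{1+O_b}\Big].
\end{equation}

Multiplying \eqref{cell} by $O_b$ replaces each factor in block $b$ by $(1+u\beta_b\gamma_i)^2/(2-2u\beta_b\gamma_i)$. The two values of this expression, for $\gamma_i=\pm1$, add up to $z=(1+3u^2)/(1-u^2)\le1+6u^2$. The product is therefore $z^{|\Pi_b|}$ times the probability of the subcube under another product measure, the same for all subcubes. Since the subcubes are disjoint, $\E[O_b\one_{A_b}]\le z^{1/u^2}\le e^6$. The Schwarz inequality now gives
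\[
\E\Big[\frac{\alpha_b}{1+O_b}\Big]\ge\frac{\Pr\{A_b\}^2}{1+e^6}.
\]
By \eqref{Ab}, $\sum_b\Pr\{A_b\}^2\ge p^2M/4$. Substitution into \eqref{postvar} completes the proof.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
With a large absolute constant $C_0$, choose $M_*$ as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & case (A) & case (B)\\
\hline
corridor rules & $\lceil C_0k\rceil$ & $\lceil C_0L^2\sqrt k\,\rceil$\\
stable rules & $\lceil C_0k^2\rceil$ & $\lceil C_0L^2k\rceil$\\
\hline
\end{tabular}
\end{center}
If $M_*\le n$, take $\ell=\lfloor n/M_*\rfloor$, so that $M_*\le M\le2M_*$. In case (B), $u\le L/\sqrt M\le1/2$. The condition of Lemma~\ref{corr} holds in the first row, and \eqref{condstab} holds in the second. So the worst-case error is at least $cM_*^{-1/2}$. If $M_*>n$, the same bound follows from \eqref{trivial}.

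This proves the bounds for corridor rules, and gives $c/k$ and $c/(L\sqrt k)$ for stable rules. The rule that records every tick is a corridor rule of size $n+1$, and every estimator is a function of its record and the seed. Hence $e_{\rm stab}$ is also at least $cn^{-1/2}$ in case (A) and $cn^{-1/4}/L$ in case (B).
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}(ii)]
Group the returns into $M=\lfloor n/2\rfloor$ consecutive pairs $(r,r')$. A pair contributes $(r+r')^2/2+Q/n$ to $[Y,Y]$, where $Q=n(r-r')^2/2$ is $\chi^2_1$ distributed and independent of $r+r'$ and of the sign of $r-r'$. Its density on $(0,4]$ is at least $p'/4$ for some $p'\in(0,1)$. We may therefore generate $Q$ in pair $b$ as follows. With probability $p'$, put $\alpha_b=1$ and $Q=V_b+1+\beta_b$, where $V_b$ is uniform on $[0,2]$ and $\beta_b$ is a fair sign. Otherwise put $\alpha_b=0$ and draw $Q$ from the remaining part of its law.

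Then $[Y,Y]$ equals $s/n$ plus a term that does not depend on the coins. Reversing a coin changes only the middle price of its pair, so the proof of Lemma~\ref{infl} gives $I\le2k$. By Lemma~\ref{count},
\[
\Pr\big\{\sqrt n\,|\hat D-[Y,Y]|\le\eta\big\}\le\frac{(\eta\sqrt n+3)(\sqrt M+2k)}{p'M}.
\]
If $k\le K\sqrt n$ along a subsequence, the upper limit of the right side along it is at most $2\eta(1+2K)/p'$. For small $\eta$ this is less than $1$, which contradicts \eqref{noloss}.
\end{proof}

\begin{remark}\label{gauss}
The proof of Theorem~\ref{noisy} holds for any known iid noise, including Gaussian noise. The lower bounds in case (B) depend on $f$ only through the factor $1/L$. Replace the logarithm of a Gaussian density by its tangent lines beyond $C\sqrt{\log n}$ standard deviations, and normalize. This gives $L=O(\sqrt{\log n})$ and, for large $C$, changes the law of the noise vector by at most $n^{-2}$ in total variation. Since estimators can be clipped to $[1,2]$, mean square errors change by at most $n^{-2}$. Thus Theorem~\ref{main} holds for Gaussian noise with the lower bounds divided by $\sqrt{\log(n+1)}$. Some regularity of the noise is needed, since one-sided errors allow faster rates (Bibinger et al.\ (2016)).
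\end{remark}

\section{Most efficient records for the Wiener process with drift}

The lower bounds of Section~5 use a variance that changes from block to block. We now show that knowing the variance to be constant gains a stable rule exactly the factor
\[
\mathcal L=\log(e+n/k^2).
\]
Theorem~\ref{wiener} is equivalent to the statement that the smallest worst-case relative error has order $1/(k\mathcal L)$.

\begin{proof}[Proof of Theorem \ref{wiener}]
\emph{Construction.} For $j\le J=\lfloor n/2\rfloor$, the midpoint bridge values
\[
z_j=\sqrt{n/2}\,\big(2Y_{2j-1}-Y_{2j-2}-Y_{2j}\big)
\]
are iid $\mathcal N(0,\sigma^2)$, whatever the drift. Put
\[
r=1+\lfloor\log_{16}(n/k^2)\rfloor\asymp\mathcal L,\qquad
w_j=\frac{z_j^{2r}}{J\,(2r-1)!!},\qquad \hat D=\mathsf B_{\lfloor k/3\rfloor}(w)^{1/r}.
\]
Each weight depends on three prices, so $\hat D$ is obtained from a stable record of size $k$. Write $\sum_jw_j=\sigma^{2r}V$. Then $\E[V]=1$ and
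\[
\Var[V]\le\frac{(4r-1)!!}{J\,((2r-1)!!)^2}\le\frac{4^r}J ,
\]
since the ratio of double factorials is $3$ at $r=1$ and grows by the factor $(4r+1)(4r+3)/(2r+1)^2<4$ at each step. We have $\hat D/\sigma^2=(V\xi)^{1/r}$, with $\xi$ independent of $V$. As $|V^{1/r}-1|\le|V-1|$, the bounds \eqref{ximom} give
\[
\|\hat D/\sigma^2-1\|_2\le\|\xi^{1/r}\|_2\,\|V-1\|_2+\|\xi^{1/r}-1\|_2\le C\Big(\frac{2^r}{\sqrt n}+\frac1{rk}\Big).
\]
Since $r2^r\le4^r\le4\sqrt n/k$, this is at most $C/(k\mathcal L)$.

\emph{Optimality.} Take $\mu=0$ and $\sigma^2=e^\vartheta$, and any stable rule of size $k$. Appendix~B shows that every function $\phi$ of the record and the seed with values in $[0,1]$ satisfies
\begin{equation}\label{lip}
\Big|\frac d{d\vartheta}\E_\vartheta[\phi]\Big|\le Ck\mathcal L .
\end{equation}
Choose $\delta=c/(k\mathcal L)\le1$ so small that $|\E_\delta[\phi]-\E_0[\phi]|\le1/2$ for all such $\phi$, and take $\phi=\one\{\hat D>e^{\delta/2}\}$. Either $\E_0[\phi]\ge1/4$ or $\E_\delta[1-\phi]\ge1/4$. So for one of the two variances, the relative error is at least $1-e^{-\delta/2}\ge\delta/4$ with probability at least $1/4$.
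\end{proof}

\begin{remark}
For each fixed seed, the law of $\hat D/\sigma^2$ in this construction does not depend on $\mu$ or $\sigma$. Some seed has mean square error no larger than the average. The order in Theorem~\ref{wiener} is therefore attained by a deterministic rule, with an estimator that is homogeneous and free of the drift.
\end{remark}

\section{Conclusion}

We have found, up to constant factors, the smallest error with which integrated variance can be estimated from a stable record of $k$ prices. With or without microstructure noise, such a record is worth $\min(k^2,n)$ equally spaced prices. Corridor records, which include highs, lows, bridge extrema and their occurrence times, are worth of the order of $k$. Their worst-case gains are therefore bounded, however the corridor and the estimator are designed.

The exact constants in Theorems~\ref{main} and~\ref{wiener} remain open. For time-varying variance our optimal rules use a public seed, and we have not determined whether it can be dispensed with.

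\appendix
\numberwithin{equation}{section}

\section{Tails and moments of the bottleneck}

We derive \eqref{ximom} from \eqref{law}. First let $\lambda\ge1$. The number $1-q_m$ is the $m$-th iterate at $0$ of the increasing map $x\mapsto e^{\lambda(x-1)}$. This map sends $[0,\lambda^{-2}]$ into itself, because $\lambda-\lambda^{-1}\ge2\log\lambda$. Hence
\begin{equation}\label{tail1}
\Pr\{\Lambda>\lambda\}\le\lambda^{-2m}.
\end{equation}
Next, the inequality $1-e^{-x}\le x/(1+x/2)$ for $x\ge0$ gives $1/q_{l+1}\ge1/(\lambda q_l)+1/2$. By iteration and the inequality of arithmetic and geometric means,
\[
\frac1{q_m}\ge\frac12\sum_{l=0}^m\lambda^{-l}\ge\frac{m+1}2\,\lambda^{-m/2}.
\]
Therefore
\begin{equation}\label{tail2}
\Pr\{\Lambda\le\lambda\}\le mq_m\le2\lambda^{m/2}.
\end{equation}

By \eqref{tail1} and \eqref{tail2}, the variable $T=m|\log\Lambda|$ satisfies $\Pr\{T>t\}\le3e^{-t/2}$. For $m\ge8$, Jensen's inequality gives
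\[
-\frac{\E[T]}m\le\log\E[\Lambda^{-1}]\le\frac3m\log\E[e^{T/3}].
\]
Thus $|\log A_m|\le C/m$ and $m|\log\xi|\le T+C$, which proves the bound on $\|\log\xi\|_r$. Finally, for $0<a\le1$,
\[
|\xi^a-1|\le\frac am\,(T+C)\,e^{(T+C)/8},
\]
and the right side has $L^2$ norm at most $Ca/m$.

\section{Sensitivity of a stable record to the variance}

We prove \eqref{lip} for $k\le\sqrt n$.

\subsection{Decomposition into bridges}

Starting from $[0,n]$ at depth $0$, split each integer interval of length at least $2$ at its midpoint, rounded down. To each split interval $v$ attach the value $z_v$ of its bridge at the splitting point, divided by its standard deviation. Include the standardized close as one more coordinate. These $n$ variables are iid $\mathcal N(0,1)$ and determine $Y$. Changing the coordinate of an interval changes only the prices strictly inside it. Differentiating the Gaussian density gives
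\begin{equation}\label{score}
\frac d{d\vartheta}\E_\vartheta[\phi]=\frac12\sum_v\E\big[\phi\,(z_v^2-1)\big].
\end{equation}

Call an interval \emph{deep} if its depth is at least $\lceil\log_2k^2\rceil$. There are at most $2k^2$ other coordinates, including the close. The deep intervals that contain a given tick strictly inside form a chain of length at most $\log_2(n/k^2)+1\le3\mathcal L$. Put
\[
\tau=12\mathcal L,\qquad G(z)=z^2\one\{z^2\le\tau\}-\E\big[z_v^2\one\{z_v^2\le\tau\}\big].
\]
For a deep $v$, let $Q_v$ be the sum of $z_{v'}^2$ over the deep intervals $v'\supsetneq v$, and put $a_v=\one\{Q_v\le\tau\}$. For the other coordinates put $a_v=0$. We split each term of \eqref{score} by writing
\[
z_v^2-1=a_vG(z_v)+R_v .
\]

\subsection{The remainder}

Each $R_v$ has mean zero given all coordinates other than $z_v$. It depends only on $z_v$ and on the coordinates of intervals containing $v$. Hence the $R_v$ are orthogonal. For a deep $v$,
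\[
\Pr\{Q_v>\tau\}\le e^{-\tau/4}\,\E[e^{Q_v/4}]\le e^{-3\mathcal L}\,2^{3\mathcal L/2}\le e^{-\mathcal L},
\]
and so
\[
\E[R_v^2]\le2\Pr\{Q_v>\tau\}+\E\big[z_v^4\one\{z_v^2>\tau\}\big]\le Ce^{-\mathcal L}\le Ck^2/n .
\]
For the other coordinates, $\E[R_v^2]=2$. It follows that
\begin{equation}\label{rem}
\Big|\E\Big[\phi\sum_vR_v\Big]\Big|\le\Big\|\sum_vR_v\Big\|_2\le Ck .
\end{equation}

\subsection{The main term}

Fix a deep $v$, and let $H_v$ be the indicator that a tick strictly inside $v$ is recorded. Replace $z_v$ by an independent copy, and let $\phi'$ and $H_v'$ be the resulting values of $\phi$ and $H_v$. The triple $(\phi',H_v',a_v)$ is independent of $z_v$, and $(H_v',a_v)$ has the same law as $(H_v,a_v)$. By stability, $|\phi-\phi'|\le H_v+H_v'$. Moreover, $G(z_v)$ is centered, $|G(z)|\le\min(z^2,\tau)+1$ and $\E|G(z_v)|\le2$. Therefore
\[
\big|\E[\phi\,a_vG(z_v)]\big|=\big|\E[(\phi-\phi')\,a_vG(z_v)]\big|
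\le\E\big[H_v\,a_v\,\big(\min(z_v^2,\tau)+3\big)\big].
\]

Consider the chain of deep intervals around one tick, ordered by increasing depth. Those with $a_v=1$ form an initial segment. The values $z_v^2$ over this segment, without its last member, add up to at most $\tau$. Hence the sum of $a_v(\min(z_v^2,\tau)+3)$ over the chain is at most $2\tau+9\mathcal L=33\mathcal L$. Every deep $v$ with $H_v=1$ belongs to the chain of one of at most $k$ recorded ticks. Thus
\[
\sum_v\big|\E[\phi\,a_vG(z_v)]\big|\le33\,k\mathcal L .
\]
Together with \eqref{score} and \eqref{rem}, this proves \eqref{lip}.

\section*{References}

Aldous, D. and J.~M. Steele (2004). The objective method: probabilistic combinatorial optimization and local weak convergence. In \emph{Probability on Discrete Structures}, Springer, 1-72.

Bibinger, M., M. Jirak and M. Rei\ss{} (2016). Volatility estimation under one-sided errors with applications to limit order books. \emph{Annals of Applied Probability} 26, 2754-2790.

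Bollerslev, T., J. Li and Q. Li (2024). Optimal nonparametric range-based volatility estimation. \emph{Journal of Econometrics} 238, 105548.

Chaidos, P., A. Kiayias, L. Reyzin and A. Zinovyev (2024). Approximate lower bound arguments. \emph{EUROCRYPT 2024}; Cryptology ePrint Archive 2023/1655.

Christensen, K. and M. Podolskij (2007). Realized range-based estimation of integrated variance. \emph{Journal of Econometrics} 141, 323-349.

Duffield, N., C. Lund and M. Thorup (2007). Priority sampling for estimation of arbitrary subset sums. \emph{Journal of the ACM} 54(6), article 32.

Fukasawa, M. (2010). Realized volatility with stochastic sampling. \emph{Stochastic Processes and their Applications} 120, 829-852.

Garman, M. and M.~J. Klass (1980). On the estimation of security price volatilities from historical data. \emph{Journal of Business} 53, 67-78.

Gloter, A. and J. Jacod (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM: Probability and Statistics} 5, 225-242.

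Goldwasser, S. and M. Sipser (1986). Private coins versus public coins in interactive proof systems. \emph{Proceedings of the 18th ACM Symposium on Theory of Computing}, 59-68.

Jacod, J., Y. Li, P.~A. Mykland, M. Podolskij and M. Vetter (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Processes and their Applications} 119, 2249-2276.

Kirkpatrick, D., H.~U. Simon and S. Zilles (2019). Optimal collusion-free teaching. arXiv:1903.04012.

Kuzmin, D. and M.~K. Warmuth (2007). Unlabeled compression schemes for maximum classes. \emph{Journal of Machine Learning Research} 8, 2047-2081.

Li, J., D. Wang and Q. Zhang (2024). Reading the candlesticks: an OK estimator for volatility. \emph{Review of Economics and Statistics} 106.

Parkinson, M. (1980). The extreme value method for estimating the variance of the rate of return. \emph{Journal of Business} 53, 61-65.

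Saichev, A. and D. Sornette (2011). Time-bridge estimators of integrated variance. arXiv:1108.2611.

Saichev, A., D. Sornette, V. Filimonov and F. Corsi (2014). Bridge homogeneous volatility estimators. \emph{Quantitative Finance} 14, 87-99.

Zhivotovskiy, N. (2017). Optimal learning via local entropies and sample compression. arXiv:1706.01124.

\end{document}
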